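# The Price of the Hard Activation Constraint: Minimax Regret for Adversarial Restless Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a restless multi-armed bandit (RMAB), at most $B$ of $N$ Markovian arms may be active at once. We study episodic RMAB with unknown transitions, adversarial rewards and bandit feedback, over $T$ episodes of length $H$. Xiong and Li (2024) stated an $\tilde O(H\sqrt T)$ regret bound for this problem and left open a $\sqrt H$ gap to the stochastic rate. Under diameter and span bounds, we prove that the minimax regret against the exact optimal policy is
$$\sqrt{HT}+\min\{H^{1/3}T^{2/3},\,H\sqrt T\},$$
up to logarithms and factors polynomial in these bounds and in the numbers of arms and states. The excess over $\sqrt{HT}$ is caused by the hard constraint. It already arises with $O(\log HT)$ known six-state arms, each of which resets with probability $1/2$ every second step. For such arms, an average constraint permits $\mathrm{poly}(N)\,\tilde O(\sqrt{HT})$ regret, whereas under the hard constraint the best prefactor of $\tilde O(\sqrt{HT})$ is $2^{\Theta(N)}$.

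## 1. Introduction

An RMAB (Whittle, 1988) consists of $N$ Markov decision processes (MDPs) linked only by a limit on simultaneous activations. This hard constraint makes planning intractable (Papadimitriou and Tsitsiklis, 1999), so it is usually relaxed to hold on average. Much less is known about whether it also makes *learning* harder.

Xiong and Li (2024) introduced the adversarial RMAB (ARMAB), in which an adversary picks a new reward function for each episode. Their arms are not layered, so a state can recur within an episode and pay the same reward again. They state a regret bound of $\tilde O(H\sqrt T)$ and note that it exceeds the stochastic rate $\tilde O(\sqrt{HT})$ by $\sqrt H$. This raises two questions. Is the gap real? And does the hard constraint have a statistical price?

We answer both. The minimax rate is
$$\Psi(H,T):=\sqrt{HT}+\min\{H^{1/3}T^{2/3},H\sqrt T\}\asymp\begin{cases}\sqrt{HT},&T\le H,\\ H^{1/3}T^{2/3},&H\le T\le H^4,\\ H\sqrt T,&T\ge H^4.\end{cases}$$
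Thus $H\sqrt T$ can be improved whenever $T\ll H^4$, but the gap can be closed only for $T\lesssim H$. For arms that forget their past quickly, the excess requires adversarial rewards, bandit feedback and the hard constraint together. Removing any one of them restores $\sqrt{HT}$ on our hard instances.

The lower bound comes from risk pooling. Under a hard constraint, $j$ arms with random demand waste about $\sqrt j$ units of budget, a cost that the relaxation does not see. This cost is concave in $j$, so there can be two optimal ways to operate the system with every mixture of them strictly worse. Although each arm mixes in constant time, the system must either pay to move between the two or wait exponentially long.

The upper bound comes from occasional *probing episodes*. A probe reads the whole reward function in a short prefix and then exploits it. When rewards vary, a probe earns more than the fixed comparator, and this surplus pays for the errors of the other episodes.

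**Table 1.** Dependence on $H$ and $T$, omitting logarithms and size parameters.

| Paper | Model | Rewards | Feedback | Constraint | Regret |
|---|---|---|---|---|---|
| Jin et al. (2020); Li and Tsuchiya (2026) | Layered MDP | Adversarial | Bandit | None | $H\sqrt T$ |
| Xiong and Li (2024); see Remark 3.4 | RMAB | Adversarial | Bandit | Hard | $H\sqrt T$ (stated) |
| Theorem 5.1 | RMAB | Fixed | Bandit | Hard | $\sqrt{HT}$ |
| Theorem 5.1 | RMAB | Adversarial | Full | Hard | $\sqrt{HT}$ |
| Theorem 5.3 (known kernels) | RMAB | Adversarial | Bandit | Average | $\sqrt{HT}$ |
| **Theorem 5.1, Corollary 5.4** | **RMAB** | **Adversarial** | **Bandit** | **Hard** | $\Psi(H,T)$, **tight** |

**Notations.** If $p$ is a distribution over policies, $f(p)$ and $\mu^p$ denote the averages of $f(\pi)$ and $\mu^\pi$ under $p$. The symbols $O$ and $\Omega$ hide absolute constants.

## 2. Related Work

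**Adversarial MDP.** Jin et al. (2020) obtained $\sqrt T$ regret for layered MDPs with unknown transitions and bandit feedback. Li and Tsuchiya (2026) and Zhang (2026) reached the layered minimax rate $H\sqrt{|\mathcal S||\mathcal A|T}$. Applied to the joint MDP of an RMAB, these bounds are exponential in $N$. Without episodes, uniform mixing leads to square-root regret (Even-Dar et al., 2009; Neu et al., 2014). Our results show that mixing of the individual arms is no substitute.

**Switching costs and queries.** Cesa-Bianchi et al. (2013) and Dekel et al. (2014) proved $T^{2/3}$ lower bounds under switching costs by hiding a gap behind common noise. In our instances the cost of switching is produced by the constraint alone. Russo et al. (2024) study experts with free best-action queries. We borrow two ideas from them: queried rounds cancel the multiplicative error in a small-loss bound, and hard instances should have two rewards that rarely disagree. Here queries must be simulated, at a cost, inside an unknown and exponentially large MDP.

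**RMAB.** For stochastic rewards, see Xiong et al. (2022). The $\sqrt N$ gap between an RMAB and its relaxation is well studied in planning (Brown and Smith, 2020; Yan et al., 2024), and square-root pooling is classical in inventory theory (Eppen, 1979). To our knowledge, its effect on regret exponents is new.

## 3. Model and Problem Formulation

### 3.1 ARMAB: Adversarial RMAB

Arm $n\in\{1,\dots,N\}$ has at most $S$ states, actions $0$ (passive) and $1$ (active), a time-homogeneous kernel and an initial state. Arms move independently given the actions. We call $i=(n,s,a)$ a *pair* and write $P_i$ for its next-state law. There are at most $d:=2NS$ pairs, and a reward function is a vector $r\in[0,1]^d$. Our upper bounds allow passive rewards, and our lower bounds set them to zero. Let $\iota:=\ln(dHT)$.

A policy $\pi$ maps the epoch and the joint state to a set of at most $B$ active arms, where $B\ge1$. Let $\mu^\pi_i$ be the expected number of visits to $i$ in an episode. Then $\|\mu^\pi\|_1=NH$, and $\pi$ earns $\langle\mu^\pi,r\rangle$.

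**Assumption 3.1.** There is a known integer $D\ge N$ with the following properties.

- (a) Each arm, controlled alone, can be steered from any state to any other in expected time at most $D$.
- (b) For each episode's reward function and all $h\le h'$, the optimal expected reward over epochs $h,\dots,h'$ differs by at most $D$ between any two joint states that can occur at epoch $h$.

The diameter of the *joint* MDP may be exponential. Part (b) follows from a condition on single arms.

**Definition 3.2.** The arms are *$(\tau,\gamma)$-regenerative* if, at every epoch divisible by $\tau$, each arm moves to its initial state with probability at least $\gamma$, under either action and from any state it can then occupy.

Such a transition can be generated by a coin that forces a *reset* with probability $\gamma$, followed by a residual kernel otherwise. Anyone who knows $P$ can sample the coin from its conditional law given the transition (Nummelin, 1978).

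Regenerative arms satisfy (b) with the bound $N\tau/\gamma$. To see this, start from $y$, simulate a copy started at $x$ with the same coins, and play the copy's optimal actions (cf. Hong et al., 2023). Each arm can be kept equal to its copy after its first reset, which takes at most $\tau/\gamma$ epochs in expectation.

### 3.2 Online Setting and Learning Regret

An oblivious adversary fixes $r^1,\dots,r^T$. Every episode starts from the initial states. At each epoch the decision maker (DM) activates at most $B$ arms, then sees the rewards of the pairs played and the next states. The DM may use everything observed so far. With $\pi^{opt}$ maximizing $\sum_t\langle\mu^\pi,r^t\rangle$, the regret is
$$\Delta(T):=\sum_{t=1}^T\langle\mu^{\pi^{opt}},r^t\rangle-\mathbb E[\text{total reward of the DM}].$$

Under the *average constraint*, we require only that the expected number of activations at each epoch, given the earlier episodes, is at most $B$. The comparator is relaxed in the same way.

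**Remark 3.3.** Rewards are observed epoch by epoch, as in Algorithm 1 of Xiong and Li. If the DM may not react to them before the episode ends, the minimax rate is $H\sqrt T$. The estimation mode below attains it. Conversely, take $B=1$ and two one-state arms whose rewards are fresh fair bits in each episode. Such a DM earns at most $HT/2$ in expectation, while the better arm earns $HT/2+\Omega(H\sqrt T)$.

**Remark 3.4.** We do not rely on the regret theorem of Xiong and Li, which cannot hold as stated for a fixed tie-breaking rule. With two one-state arms and $H=B=1$, their algorithm is then deterministic. An adversary that pays only the arm about to be skipped forces regret at least $T/2$.

## 4. RL Algorithm for ARMAB

The algorithm uses an offline planner. Given arm kernels $Q$, a vector $f\in\mathbb R^d$, a starting state and a horizon, $\mathrm{Plan}(Q,f)$ returns an optimal feasible policy and its expected visit counts. For $\epsilon\in(0,1/3]$, set
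$$\delta=\frac1{NHT^2},\qquad \beta=S\ln(HT+1)+\ln\frac{dHT}{\delta},\qquad \Gamma=\frac{32DH}{\epsilon},\qquad m=\lceil\beta\Gamma\rceil,$$
$$\eta=\frac{\epsilon}{2d},\qquad q=3\epsilon,\qquad L=3Dd\,\lceil4\ln(d/\delta)\rceil .$$
We assume $H\ge3D$ throughout this section.

### 4.1 Confidence Sets and Warm-Up

Let $C_i$ be the number of visits to $i$, and let $\hat P_i$ be the empirical next-state law.

**Lemma 4.1.** With probability at least $1-\delta$, $\mathrm{KL}(\hat P_i\|P_i)\le\beta/C_i$ for all visited pairs at all times.

We explore as in Kearns and Singh (2002). Let $U$ be a nonempty set of pairs of one arm. An *attempt on $U$* lasts $3D$ epochs. It keeps the other arms passive and maximizes, in the empirical model, the probability of playing a pair in $U$.

**Lemma 4.2.** Suppose the inequality of Lemma 4.1 holds and all pairs of that arm outside $U$ have count at least $m$. Then the attempt plays a pair in $U$ with probability at least $1/4$.

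The *warm-up* repeatedly takes an arm that has pairs of count below $m$ and makes an attempt on those pairs. It idles when fewer than $3D$ epochs remain in the episode. It ends with the episode in which all counts reach $m$.

A *sweep* makes $\lceil4\ln(d/\delta)\rceil$ attempts on each single pair and takes at most $L$ epochs. After the warm-up, it reveals all of $r^t$ with probability at least $1-\delta$.

### 4.2 Following the Perturbed Leader

Later episodes are grouped into *phases*, as in Jaksch et al. (2010) and Jin et al. (2021). A new phase begins at the first episode by whose start some count has doubled. There are at most $K:=1+d\log_2(HT)$ phases.

At the start of a phase we freeze $\hat P$ and the bonus $b_i:=m/C_i\in(0,1]$, and we reset a vector $\theta$ to $0$. Write $\hat\mu^\pi$ for expected visit counts under $\hat P$, and $b(\pi):=\langle\hat\mu^\pi,b\rangle$.

Let $p(\theta)$ be the law of $\mathrm{Plan}(\hat P,\theta+\xi)$, where $\xi$ has density proportional to $e^{-\eta\|\xi\|_1}$.

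**Lemma 4.3** (after Kalai and Vempala, 2005).

- (a) $e^{-\eta\|y\|_1}p(\theta)\le p(\theta+y)\le e^{\eta\|y\|_1}p(\theta)$.
- (b) For all $y_1,\dots,y_k$ with partial sums $\theta_j=y_1+\dots+y_j$, and every $\pi$,
$$\sum_j\langle\hat\mu^\pi-\hat\mu^{p(\theta_j)},y_j\rangle\le R:=2NH(1+\ln d)/\eta .$$

We write $\theta_t$ for the vector at the start of episode $t$, and $p_t:=p(\theta_t)$. The realized visit counts of that episode are $c^t$.

### 4.3 Probing Mode

This mode requires $H\ge L$. Each episode is a probe with probability $q$, independently of the past.

- **In a probe,** sweep, follow $\mathrm{Plan}(\hat P,r^t+b)$ from the current state for the remaining epochs, and add $r^t+b$ to $\theta$.
- **Otherwise,** follow a policy drawn from $p_t$ and leave $\theta$ unchanged.

### 4.4 Estimation Mode

For very large $T$ we use upper occupancy bounds, following Jin et al. (2020). Let $e_t:=\epsilon NH+b(p_t)$, and compute $u_t\in\mathbb R^d$ with
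$$\hat\mu^{p_t}_i+e_t\le u_{t,i}\le\hat\mu^{p_t}_i+2e_t\quad\text{for all }i.\tag{1}$$
To do so, average $\hat\mu^\pi_i+b(\pi)\in[0,2NH]$ over $O(\epsilon^{-2}\ln(d/\delta))$ draws from $p_t$ and add $\frac32\epsilon NH$. By Hoeffding's inequality, (1) fails with probability at most $\delta$.

Then follow a fresh draw from $p_t$, and subtract from $\theta$ the nonnegative vector
$$y_t:=\hat\ell_t+\mathbf 1-b,\qquad\text{where }\ \hat\ell_{t,i}:=c^t_i(1-r^t_i)/u_{t,i}.$$

## 5. Analysis

### 5.1 Main Results

**Theorem 5.1 (upper bound).** Under Assumption 3.1 with $H\ge3D$, the algorithm, tuned as in Appendix B.3, has
$$\Delta(T)=O\big(D^3d^4\iota^3\,\Psi(H,T)\big)$$
with unknown transitions, bandit feedback and the hard constraint. It runs in polynomial time given the planner. If $r^t$ is revealed after each episode, or the rewards are known not to change, then $\Psi$ can be replaced by $\sqrt{HT}$.

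**Theorem 5.2 (lower bound).** In each case below there are *known* kernels such that every DM has the stated regret on some reward sequence.

(a) Let $H$ and $N$ be even, with $2^N\ge24H\sqrt T$. There are six-state $(2,\frac12)$-regenerative arms, with $B=N/2$ and $D=4N$, for which
$$\Delta(T)=\Omega\Big(N^{-1/2}\min\{T,\ (NH)^{1/3}T^{2/3},\ NH\sqrt T\}\Big).$$

(b) Let $k!\ge240H\sqrt T$ and $H\ge4k(k+1)$. There are $2k+1$ arms that are $(1,\gamma)$-regenerative, with $B=1$, $S=O(k^2)$, $1/\gamma=O(k^3)$ and $D=O(k^4)$, for which
$$\Delta(T)=\Omega\big(\min\{T,\ H^{1/3}T^{2/3},\ H\sqrt T\}\big).$$

All these arms are unichain, as Xiong and Li require. In (a) they have constant size. In (b) they are aperiodic under every policy, and all size parameters can be polylogarithmic in $HT$.

**Theorem 5.3 (average constraint).** Let the arms be $(\tau,\gamma)$-regenerative with known kernels, adversarial rewards and bandit feedback.

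- (a) Under the average constraint, regret $O\big(dN(\tau/\gamma)^2\iota^3\sqrt{HT}\big)$ is attainable.
- (b) Under the hard constraint, regret $O\big(N\tau^2(2S/\gamma^2)^N\sqrt{HT}\ln^3(2HT)\big)$ is attainable.

Let $\mathcal C_N$ be the class of hard-constrained systems of $N$ arms that have at most six states, are $(2,\frac12)$-regenerative, and satisfy Assumption 3.1 with $D=4N$.

**Corollary 5.4 (minimax rate).** Let $H\ge12N$ and $N\ge\log_2(24H\sqrt T)$ both be even. With unknown kernels, the minimax regret over $\mathcal C_N$ lies between $\Omega(\Psi/\sqrt N)$ and $O(N^7\iota^3\Psi)$.

**Corollary 5.5 (exponential price).** For even $N$, let $C(N)$ be the least number such that regret $C(N)\sqrt{HT}\ln^3(2HT)$ is attainable over $\mathcal C_N$, with known kernels, for all $H$ and $T$. Then $C(N)=2^{\Theta(N)}$. Under the average constraint the corresponding number is polynomial in $N$.

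We have not optimized the polynomial factors. The planner may take time exponential in $N$, and Theorem 5.3 makes no claim about running time. The lower bounds hold for DMs with unlimited computation.

### 5.2 Proof Sketch

Let $V_t:=\max_\pi\langle\mu^\pi,r^t\rangle$ be the optimum of episode $t$ alone. Define the *shortfall* of a policy in the true and empirical models by
$$g_t(\pi):=V_t-\langle\mu^\pi,r^t\rangle\ge0,\qquad \hat g_t(\pi):=V_t-\langle\hat\mu^\pi,r^t\rangle .$$
A joint policy can mix very slowly, so its value can be very sensitive to model error. Part (a) of the next lemma charges this sensitivity to the policy's own shortfall.

**Lemma 5.6.** Suppose the frozen model satisfies the inequality of Lemma 4.1. For every policy $\pi$:

- (a) $|\hat g_t(\pi)-g_t(\pi)|\le\epsilon(g_t(\pi)+D)+b(\pi)$;
- (b) $|\langle\mu^\pi-\hat\mu^\pi,f\rangle|\le\epsilon NH+b(\pi)$ for all $f\in[0,1]^d$;
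- (c) $b(\pi)\le4\langle\mu^\pi,b\rangle$.

The same holds on any window of consecutive epochs, from any joint state that can occur at its start.

**Regret decomposition.** Let $Term_0$ be the regret of the warm-up and $Term_2$ the expected total shortfall of the probes. In probing mode,
$$\Delta(T)\le Term_0+\underbrace{\mathbb E\sum_t\big[(1-q)g_t(p_t)-g_t(\pi^{opt})\big]}_{Term_1}+Term_2+O(1).$$
Write $\Sigma:=\mathbb E\sum_t\langle c^t,b\rangle$ for the total bonus of the visited pairs.

**Bounding $Term_0$.** The warm-up cost and the total bonus are both of order $H/q$.

**Lemma 5.7.** $Term_0\le NH+24NDdm$ and $\Sigma\le3md\ln(HT)$.

**Bounding $Term_1$.** The perturbed leader matches the comparator's shortfall up to a factor $1+O(\epsilon)$, which the factor $1-q$ cancels.

**Lemma 5.8.** $Term_1\le qDT+KR/q+27\Sigma$.

**Bounding $Term_2$.** Apart from bonuses, the cost of a probe grows only logarithmically with $H$.

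**Lemma 5.9.** $Term_2\le qT(2L+1)D+12\Sigma$.

Together these give regret of order $qT+H/q^2$, which is minimized near $q=(H/T)^{1/3}$.

**The lower bound.** In Theorem 5.2(a), the DM controls the number $j$ of arms whose demand is a fair coin. The hard constraint wastes an amount governed by $f(j):=\mathbb E|\mathrm{Bin}(j,\frac12)-j/2|$. We add a linear subsidy that makes $j=0$ and $j=N$ equally good. The next lemma shows that everything in between is worse.

**Lemma 5.10.** Let $N$ be even and $\omega:=f(N)/N$. Then $1/\sqrt{8N}\le\omega\le1/4$, and
$$f(j)-\omega j\ge\tfrac\omega4\min\{j,N-j\}\qquad(0\le j\le N).$$

Each extreme hides the reward of the other. Comparing them within an episode is free only if all $N$ arms reset simultaneously.

## Appendix A. Details and Proofs in Section 4

**Proof of Lemma 4.1.** The empirical law of $C$ independent samples on $S$ points satisfies $\mathbb P(\mathrm{KL}>x)\le(C+1)^Se^{-Cx}$ (Cover and Thomas, 2006, Theorem 11.2.1). Take $x=\beta/C$ and a union bound over pairs and $C\le HT$. ∎

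**Proof of Lemma 4.2.** By Assumption 3.1(a) and Markov's inequality, some policy plays a pair in $U$ within $2D+1\le3D$ epochs with probability at least $1/2$. Since $m\ge288\beta D^2$, Pinsker's inequality bounds the total variation error of each of the arm's pairs outside $U$ by $1/(24D)$. Every policy's success probability therefore differs by at most $1/8$ between the two models. The empirical maximizer succeeds with probability at least $1/2-2/8$. ∎

**Proof of Lemma 4.3.** Part (a) holds because shifting $\xi$ by $y$ changes its density by a factor of at most $e^{\eta\|y\|_1}$.

For (b), fix $\xi$. Let $\hat\mu_j$ be the planner's count vector for $\theta_j+\xi$, with $\theta_0=0$. Induction on $k$ gives
$$\langle\hat\mu_0,\xi\rangle+\sum_{j=1}^k\langle\hat\mu_j,y_j\rangle\ge\langle\hat\mu_k,\theta_k+\xi\rangle\ge\langle\hat\mu^\pi,\theta_k+\xi\rangle .$$
Now use $\langle\hat\mu_0-\hat\mu^\pi,\xi\rangle\le2NH\|\xi\|_\infty$ and $\mathbb E\|\xi\|_\infty\le(1+\ln d)/\eta$. ∎

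## Appendix B. Proofs in Section 5

**Failure events.** We stop the analysis at the first warm-up attempt, or later episode, by whose start the inequality of Lemma 4.1 has failed. We also analyze an idealized DM that is handed $r^t$ if a sweep fails, and a valid $u_t$ if (1) fails. Except with probability $(T+1)\delta$, the run is never stopped and the two DMs coincide. These conventions therefore cost $O(1)$.

In Section 5.2 and Appendices B.2–B.3, sums over $t$ range over episodes after the warm-up and before the stop. Membership in this range is determined at the start of the episode.

### B.1 Proof of Lemma 5.6

Let $\hat{\mathbb P}$ and $\mathbb P$ be the trajectory laws of $\pi$ in the two models. Empirical kernels are supported inside the true ones, so $\hat{\mathbb P}$ visits only joint states that can occur. By the chain rule and the independence of the arms,
$$\kappa:=\mathrm{KL}(\hat{\mathbb P}\|\mathbb P)=\sum_i\hat\mu^\pi_i\,\mathrm{KL}(\hat P_i\|P_i)\le b(\pi)/\Gamma .$$
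Let $Z\in[0,M]$ be a function of the trajectory. The triangle inequality in $\ell_2$, together with $\|\sqrt{\hat{\mathbb P}}-\sqrt{\mathbb P}\|_2^2\le\kappa$, gives
$$\Big|\sqrt{\hat{\mathbb E}Z}-\sqrt{\mathbb EZ}\Big|\le\sqrt{M\kappa}.\tag{2}$$

(a) Let $v_h$ be the true optimal value function for $r^t$ from epoch $h$ to the end of the window. For a joint state $x$ and a feasible joint action $a$, let
$$A_h(x,a):=v_h(x)-r^t(x,a)-(Pv_{h+1})(x,a),$$
where $r^t(x,a)$ is the reward summed over arms. Assumption 3.1(b) gives $0\le A_h\le N+D\le2D$. Put $Z:=\sum_hA_h(x_h,a_h)\in[0,2DH]$. Telescoping gives
$$\mathbb EZ=g_t(\pi),\qquad\hat{\mathbb E}Z=\hat g_t(\pi)+\hat{\mathbb E}\sum_h\big((\hat P-P)v_{h+1}\big)(x_h,a_h).$$
By Assumption 3.1(b), Pinsker and Cauchy–Schwarz, the last term is at most $D\sqrt{H\kappa}$ in absolute value. Using (2),
$$|\hat g_t-g_t|\le2\sqrt{2DH\kappa\,g_t}+2DH\kappa+D\sqrt{H\kappa}\le\epsilon(g_t+D)+5DH\kappa/\epsilon .$$
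The last summand is at most $\Gamma\kappa\le b(\pi)$.

(b) By Pinsker, the left side is at most $NH\sqrt{\kappa/2}\le\epsilon NH+NH\kappa/\epsilon$, and $NH/\epsilon\le\Gamma$.

(c) Apply (2) to the total bonus along the trajectory, with $M=NH\le\Gamma/4$. This gives $\sqrt{b(\pi)}\le\sqrt{\langle\mu^\pi,b\rangle}+\frac12\sqrt{b(\pi)}$. ∎

### B.2 Proofs of Lemmas 5.7–5.9

**Proof of Lemma 5.7.** A successful warm-up attempt increases a count that is below $m$. There are thus at most $dm$ successes, and at most $4dm$ attempts in expectation. Every warm-up episode but the last contains at least $H/(6D)$ attempts, and each episode costs at most $NH$. This bounds $Term_0$.

Let $C_i^-$ and $C_i^+$ be the counts before and after an episode, and let $C_i$ be the frozen count. Then $C_i^+\le2C_i+H\le3C_i$, so
$$c_i^tb_i\le3m\,(C_i^+-C_i^-)/C_i^+\le3m\ln(C_i^+/C_i^-).$$
Summing over $t$ and $i$ bounds $\Sigma$. ∎

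**Proof of Lemma 5.8.** Let $G_t:=g_t+D$ and
$$J_t(\pi):=\hat g_t(\pi)+D-b(\pi)=V_t+D-\langle\hat\mu^\pi,r^t+b\rangle .$$
Lemma 5.6(a) gives
$$(1-\epsilon)G_t(\pi)-2b(\pi)\le J_t(\pi)\le(1+\epsilon)G_t(\pi).$$

Let $p_t^+:=p(\theta_t+r^t+b)$. This law does not depend on whether episode $t$ is a probe. Applying Lemma 4.3(b) to the probes of each phase and taking expectations,
$$q\,\mathbb E\sum_t\big[J_t(p_t^+)-J_t(\pi^{opt})\big]\le KR.\tag{3}$$
We have $\eta\|r^t+b\|_1\le\epsilon$, and both $G_t$ and $b(\cdot)$ are nonnegative. Lemma 4.3(a) therefore gives $J_t(p_t^+)\ge(1-\epsilon)^2G_t(p_t)-3b(p_t)$. Hence
$$(1-\epsilon)^2\,\mathbb E\sum_tG_t(p_t)\le(1+\epsilon)\,\mathbb E\sum_tG_t(\pi^{opt})+3\,\mathbb E\sum_tb(p_t)+KR/q .$$
Multiply by $(1-q)/(1-\epsilon)^2$, which is at most $1/(1+\epsilon)$ because $q=3\epsilon$. We obtain
$$Term_1\le qDT+KR/q+\tfrac{27}4(1-q)\,\mathbb E\sum_tb(p_t).$$
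The DM follows $p_t$ with probability $1-q$. By Lemma 5.6(c), the last term is at most $27\Sigma$. ∎

**Proof of Lemma 5.9.** The shortfall of a probe is the expected sum of the quantities $A_h$ along its trajectory. The sweep contributes at most $2DL$.

On the remaining window, the chosen policy $\tilde\pi$ minimizes $\hat g_t(\cdot)-b(\cdot)$. Compare it with a policy of zero shortfall, using Lemma 5.6(a) for both:
$$(1-\epsilon)g_t(\tilde\pi)-\epsilon D-2b(\tilde\pi)\le\hat g_t(\tilde\pi)-b(\tilde\pi)\le\epsilon D .$$
So $g_t(\tilde\pi)\le D+3b(\tilde\pi)\le D+12\langle\mu^{\tilde\pi},b\rangle$. Summing over probes proves the claim. ∎

### B.3 Proof of Theorem 5.1

We have $m=O(S\iota DH/\epsilon)$, $L=O(Dd\iota)$ and $KR=O(Nd^2\iota^2H/\epsilon)$. In probing mode, Lemmas 5.7–5.9 give
$$\Delta(T)=O(D^2d^2\iota^2)\,(qT+H/q^2).\tag{4}$$

**Case 1: $H<T<H^4$ and $H\ge L$.** Use probing mode with $q=(H/T)^{1/3}$ in (4).

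**Case 2: $T\le H$.** Let $l=\lfloor\sqrt{HT}\rfloor\le H$. If $l<L$, every DM has regret at most $NHT\le NL\sqrt{HT}$.

Otherwise, cut each episode into blocks with lengths in $[l,2l]$. There are at most $2\sqrt{HT}$ blocks in all. Run probing mode with $q=1$, with blocks in place of episodes, and with $2l$ in place of $H$ in $\Gamma$.

The proofs of Lemmas 5.7 and 5.9 do not use the initial state. They bound the total shortfall of the blocks by $O(D^2d^2\iota^2\sqrt{HT})$, where each block is measured against the optimum from its actual starting state. By Assumption 3.1(b), the comparator exceeds that optimum by at most $D$ per block.

**Case 3: $T>H$, and either $T\ge H^4$ or $H<L$.** Use estimation mode with $\epsilon=1/(3\sqrt T)$. Let $\ell^t:=\mathbf 1-r^t$, and let $\mathbb E_t$ condition on the past and on $u_t$.

By (1) and Lemma 5.6(b), $u_{t,i}\ge\max\{\mu_i^{p_t},\hat\mu^{p_t}_i\}$. Hence $\mathbb E_t\hat\ell_t\le\ell^t$, $\mathbb E_t\|y_t\|_1\le2d$ and $\langle\hat\mu^{p_t},y_t\rangle\le2NH$. Since $y_t\ge0$, Lemma 4.3(a) gives
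$$\langle\hat\mu^{p(\theta_t-y_t)},y_t\rangle\ge\langle\hat\mu^{p_t},y_t\rangle-2NH\eta\|y_t\|_1 .$$
With Lemma 4.3(b), this yields
$$\mathbb E\sum_t\langle\hat\mu^{p_t}-\hat\mu^{\pi^{opt}},y_t\rangle\le KR+2\epsilon NHT .$$

For the comparator, Lemma 5.6(b) gives
$$\mathbb E_t\langle\hat\mu^{\pi^{opt}},y_t\rangle\le\langle\mu^{\pi^{opt}},\ell^t\rangle+NH+\epsilon NH .$$
For the DM, (1) gives $\mu^{p_t}_i(1-\hat\mu^{p_t}_i/u_{t,i})\le2e_t$, so
$$\mathbb E_t\langle\hat\mu^{p_t},y_t\rangle\ge\langle\mu^{p_t},\ell^t\rangle-2de_t+NH-b(p_t).$$
Lemma 5.6(c) gives $\mathbb E\sum_te_t\le\epsilon NHT+4\Sigma$. Therefore
$$\Delta(T)\le Term_0+KR+2\epsilon NHT+(2d+1)(\epsilon NHT+4\Sigma)+O(1)=O(D^2d^3\iota^2H\sqrt T).$$
If $T\ge H^4$, then $H\sqrt T\le\Psi$. If $H<L$, then $H\sqrt T\le\sqrt L\sqrt{HT}$.

**Full information.** Only the case $T>H\ge L$ needs a change. Use probing mode, but add $r^t+b$ to $\theta$ after every episode. The factor $q$ disappears from (3), so (4) holds with $H/q$ in place of $H/q^2$. Take $q=\sqrt{H/T}$. If the rewards do not change, one sweep provides full information. ∎

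### B.4 Proof of Lemma 5.10

Let $M=N/2$ and $a_k=\binom{2k}k4^{-k}$. For a simple random walk $(S_j)$ we have $f(j)=\frac12\mathbb E|S_j|=\frac12\sum_{i<j}\mathbb P(S_i=0)$. Since $\sum_{i<k}a_i=2ka_k$, it follows that $f(j)=ka_k$ with $k=\lceil j/2\rceil$.

Thus $\omega=a_M/2$, and its bounds follow from $1/(2\sqrt M)\le a_M\le1/2$. Moreover,
$$\frac{a_k}{a_M}=\prod_{i=k+1}^M\frac{2i}{2i-1}\ge1+\frac{M-k}{2M}.$$
The function $x\mapsto x(1+\frac{M-x}{2M})$ increases on $[0,M]$, and $k\ge j/2$. Hence $f(j)\ge\omega j(1+\frac{N-j}{2N})$. Finally, $j(N-j)/N\ge\frac12\min\{j,N-j\}$. ∎

### B.5 Proof of Theorem 5.2

Notation introduced in this subsection is local to it.

**A testing lemma.** Given $W\ge1$, set
$$\phi=\frac1{6W},\qquad\varepsilon=\frac1{12}\min\{W^{-1},(W^2T)^{-1/3},T^{-1/2}\},\qquad\Phi=\varepsilon WT .$$
Then $\Phi=\frac1{12}\min\{T,W^{1/3}T^{2/3},W\sqrt T\}\ge\sqrt T/12$.

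The rewards of an episode will depend on two bits $z_+$ and $z_-$, drawn afresh in each episode. Under $\mathbb P_\sigma$, for $\sigma\in\{+,-\}$, the pair $(z_\sigma,z_{-\sigma})$ has the following law.

| Value | $(1,0)$ | $(0,1)$ | $(0,0)$ | $(1,1)$ |
|---|---|---|---|---|
| Probability | $\phi+\varepsilon$ | $\phi-\varepsilon$ | $\frac12-\phi$ | $\frac12-\phi$ |

The *noise* of an episode is the randomness of the DM and of the transitions. It is independent of the bits and of $\sigma$.

**Lemma B.1.** Suppose each episode has a sign $F_t$, determined by the past observations and the noise, and an event $E_t$, determined by these and $z_{F_t}$. Suppose $z_{-F_t}$ is not observed outside $E_t$. Then:

- (i) $W\,\mathbb E_\sigma[|z_+-z_-|\mathbb 1_{E_t}]\le\frac12\mathbb P_\sigma(E_t)$;
- (ii) either $\sum_t\mathbb P_+(E_t)\ge2\Phi$, or $\sum_t\mathbb P_\sigma(F_t\ne\sigma)\ge T/4$ for some $\sigma$.

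*Proof.* Given one bit, the other differs from it with probability $\frac{\phi+\varepsilon}{1/2+\varepsilon}$ or $\frac{\phi-\varepsilon}{1/2-\varepsilon}$. Since $\varepsilon\le\phi/2$, these two numbers lie in $[\phi,3\phi]$ and differ by at most $4\varepsilon$. As $3\phi W=1/2$, part (i) follows.

For (ii), reveal in each episode the noise, then $z_{F_t}$, and then $z_{-F_t}$ if $E_t$ holds. The divergence between Bernoulli laws with means $x$ and $y$ is at most $(x-y)^2/(y(1-y))$. So the first bit contributes at most $17\varepsilon^2$, and the second at most $32\varepsilon^2/\phi$. If the first alternative fails, the chain rule bounds the divergence between the two laws of the transcript by
$$17\varepsilon^2T+192W\varepsilon^2\cdot2\Phi\le\frac{17}{144}+\frac{384}{1728}<\frac12 .$$
By Pinsker, $\mathbb P_+(F_t=-)+\mathbb P_-(F_t=+)\ge1/2$ for every $t$. ∎

It suffices to bound from below, for some $\sigma$, the expected regret under $\mathbb P_\sigma$ against one fixed policy. Some realized reward sequence then has at least that regret.

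**Part (a): the arms.** There are $M=N/2$ arms of each sign, and $B=M$. A *day* consists of an odd epoch (morning) and the following even epoch (evening).

In the morning an arm is *free*, *locked in mode 0* or *locked in mode 1*. It starts free. A free arm adopts its action as its mode for the day, while a locked arm keeps its mode. The evening state records the mode and whether the arm makes a *request*. The request probabilities are as follows.

| | Mode 0 | Mode 1 |
|---|---|---|
| Sign $+$ | $1$ | $1/2$ |
| Sign $-$ | $1/2$ | $0$ |

After the evening, whatever the action, the arm becomes free with probability $1/2$ and is otherwise locked in its mode. Each arm has six states and is $(2,\frac12)$-regenerative. It reaches the free state in at most 4 expected steps, and from there any state in at most 4 more. So Assumption 3.1 holds with $D=4N$.

Let $\alpha=\omega/16$. Activating a requesting arm in the evening pays $1$. Activating an arm of sign $\pm$ in the morning, when it is free or locked in mode 1, pays
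$$\rho_\pm=\tfrac14\pm\tfrac\omega2+\alpha z_\pm\in[0,1].$$
All other rewards are zero.

**Part (a): one day.** Suppose $u$ positive arms and $v$ negative arms are in mode 1. Then $j=u+M-v$ arms have a random request, and the number of requests is $X=M-u+\mathrm{Bin}(j,\frac12)$. Thus $\mathbb EX=\frac32M-\frac12(u+v)$. Also $\mathbb E|X-M|\ge f(j)$, because $j/2$ is a median of the binomial.

The day pays at most $\rho_+u+\rho_-v+\min\{X,M\}$. Since $\min\{X,M\}=\frac12(X+M-|X-M|)$, its expected reward given the modes and the bits is at most
$$w_0-\tfrac12\big(f(j)-\omega j\big)+\alpha(z_+u+z_-v),\qquad w_0:=\tfrac54M-\tfrac12\omega M.\tag{5}$$

Call the day *pure $+$* if $(u,v)=(M,0)$, *pure $-$* if $(u,v)=(0,M)$, and *mixed* otherwise. These cases correspond to $j=N$, $j=0$ and $0<j<N$.

Let $\pi_\sigma$ activate all arms of sign $\sigma$ in the morning and serve as many requests as possible in the evening. All its days are pure $\sigma$. It attains equality in (5) and earns $w_0+\alpha Mz_\sigma$ per day in expectation.

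For any day, $|u+v-M|\le\min\{j,N-j\}$. Lemma 5.10 gives $\frac12(f(j)-\omega j)\ge2\alpha\min\{j,N-j\}$. So for either sign $F$, the bound (5) is at most
$$w_0+\alpha Mz_F-\alpha\mathbb 1\{\text{mixed}\}+\alpha M|z_+-z_-|\,\mathbb 1\{\text{not pure }F\}.\tag{6}$$

**Part (a): one episode.** Let $F_t=+$ if the first day is pure $+$, and $F_t=-$ otherwise. Let $E_t$ be the event that some day is not pure $F_t$. A pure $F_t$ day reveals only $z_{F_t}$, and the modes of a day are set before its rewards are seen. Hence Lemma B.1 applies, and we take $W=MH/2$.

Consecutive pure days of opposite signs require all $N$ arms to be free in the same morning. So some day is mixed with probability at least $\mathbb P_\sigma(E_t)-\frac H22^{-N}$.

Sum (6) over the $H/2$ days and use Lemma B.1(i). The regret of episode $t$ against $\pi_\sigma$ is at least
$$\alpha\Big(2\varepsilon W\,\mathbb P_\sigma(F_t\ne\sigma)+\tfrac12\mathbb P_\sigma(E_t)-\tfrac H22^{-N}\Big).$$
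By Lemma B.1(ii), for some $\sigma$ the first two terms sum over $t$ to at least $\Phi/2$. The third sums to at most $\sqrt T/48\le\Phi/4$. The regret is therefore at least $\alpha\Phi/4$, and $\alpha=\Omega(N^{-1/2})$. This proves (a).

**Part (b): the arms.** Let $N=2k+1$, $\Lambda=2k(k+1)$, $\gamma=1/(2N\Lambda)$ and $B=1$. There are $k$ positive arms of cycle length $k$, and $k+1$ negative arms of cycle length $k+1$. Each arm has states $0,\dots,\Lambda$ and starts at $0$.

For an arm of cycle length $l$, the *correct* action is to be active exactly when $l$ divides the state. In each transition the arm is reset to $0$ with probability $\gamma$. Otherwise:

- a wrong action sends it to $0$;
- the correct action sends $s<\Lambda$ to $s+1$, and sends $\Lambda$ to $\Lambda-l+1$.

The only reward is a payment of $(1+z_\pm)/2$ for activating an arm of sign $\pm$ in state $\Lambda$. Let $\rho=(1-\gamma)^\Lambda\ge9/10$. Each arm has diameter at most $2(\Lambda+1)$, so Assumption 3.1 holds with $D=N/\gamma$.

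**Part (b): counting payments.** For $h\le H':=H-\Lambda$, consider the arm activated at epoch $h$, or arm 1 if there is none. Let $Y_h$ indicate that it is not reset in the next $\Lambda$ transitions, and put $Y=\sum_hY_h$. Then $\mathbb EY=\rho H'$ for every DM.

Call $h$ *broken* if no arm is activated at $h$, or if that arm receives a wrong action at an epoch in $[h,h+\Lambda]$ before its next reset. There are no payments in the first $\Lambda$ epochs. A payment occurs at $h+\Lambda$ exactly when $Y_h=1$ and $h$ is unbroken, and we then call $h$ *paying*.

Once an epoch breaks, $Y_h=1$ still has conditional probability at least $\rho$. So the number of payments is $Y-Z$, where $Z\ge0$ and $\mathbb EZ\ge\rho\,\mathbb P(\text{some epoch is broken})$. Round robin over the arms of sign $\sigma$ breaks no epoch. We take it as the comparator.

Let $F_t$ be the sign of the first payment, with $F_t=+$ if there is none. Let $E_t$ be the event that both signs pay. Lemma B.1 applies, and we take $W=H$.

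**Part (b): the cost of $E_t$.** Suppose $E_t$ holds and no epoch is broken. Choose paying epochs $h<h'$ of opposite signs with no paying epoch between them. If $h'-h\le k(k+1)$, the Chinese remainder theorem gives an epoch in $[h',h+\Lambda]$ at which both arms are active. This is impossible since $B=1$.

So the epochs $h+1,\dots,h+k$ are unbroken and not paying. Each is therefore followed by a reset of its arm within $\Lambda$ transitions. The first such resets are distinct, because activating an arm twice fewer than $k$ epochs apart, with no reset in between, breaks the earlier epoch.

Thus $k$ resets occur among the $N$ arms within $2\Lambda$ consecutive transitions. This has probability at most $H(2N\Lambda\gamma)^k/k!=H/k!$. Hence $\mathbb EZ\ge\rho\,(\mathbb P(E_t)-H/k!)$.

**Part (b): one episode.** The DM earns at most
$$\tfrac12(1+z_{F_t})Y-\tfrac12Z+\tfrac H2|z_+-z_-|\mathbb 1_{E_t}.$$
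The history up to the first payment, including the resets but excluding the amount paid, is independent of the bits. Given that history and the bits, the mean of $Y$ depends only on that history, because future resets are independent of the actions. In $\mathbb E_\sigma[z_{F_t}Y]$ we may therefore replace $z_{F_t}$ by $\frac12+\varepsilon$ when $F_t=\sigma$, and by $\frac12-\varepsilon$ otherwise.

With Lemma B.1(i), the regret of the episode is at least
$$\varepsilon\,\mathbb E_\sigma[Y\mathbb 1\{F_t\ne\sigma\}]+\tfrac15\mathbb P_\sigma(E_t)-H/k!.$$
The first expectation is nonnegative. It is also at least $H'(\mathbb P_\sigma(F_t\ne\sigma)-\frac1{10})$, because $Y\le H'$ and $\mathbb EY\ge\frac9{10}H'$.

Since $H'\ge H/2$, Lemma B.1(ii) gives total regret at least $\frac3{40}\Phi-TH/k!\ge\Phi/40$ for some $\sigma$. ∎

### B.6 Proof of Theorem 5.3

Under the average constraint, each arm can change its policy at its own resets, at no cost. Put
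$$\bar T=HT,\qquad\lambda=\tau\lceil\gamma^{-1}\ln(2N\bar T)\rceil,\qquad\zeta=\bar T^{-1/2},\qquad\eta=\zeta/(4N\lambda^2).$$

**Experts.** The relaxed problem is a linear program in single-arm occupancy measures. It therefore has an optimal solution consisting of one randomized Markov policy per arm (Altman, 1999). Let $\Pi$ contain one such solution for each reward vector in $\{0,1/\bar T,\dots,1\}^d$. Then $\ln|\Pi|\le d\ln(\bar T+1)$. Rounding $\frac1T\sum_tr^t$ down shows that some member of $\Pi$ is within $N$ of the benchmark.

**Algorithm.** The DM samples the reset coins as in Section 3.1. An *excursion* of an arm begins at the start of an episode or after a reset. It closes at the next reset, at the end of the episode, or after $\lambda$ epochs, whichever comes first. In the last case the arm stays passive until its next excursion. The expected number of such idle arm-epochs is at most $N\bar T(1-\gamma)^{\lambda/\tau}\le1$.

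The DM keeps one distribution on $\Pi$, initially uniform. When excursion $e$ begins, the arm draws an expert from the current distribution $p_e$ and follows its own component of that expert.

Let $c_e$ be the visit counts of the excursion, and let $\nu_e^\pi$ be their mean under expert $\pi$ given the coins. Let $\ell_e=\mathbf 1-r^t$ be the loss vector of its episode. When $e$ closes, the DM can compute every $\nu_e^\pi$. It multiplies the weight of each $\pi$ by $\exp(-\eta\langle\nu_e^\pi,\hat\ell_e\rangle)$ and renormalizes, where
$$\hat\ell_{e,i}=c_{e,i}\,\ell_{e,i}/\nu^{p_e}_{e,i},\qquad 0/0:=0 .$$
Finally, the DM skips each episode independently with probability $\zeta$, leaving all arms passive. This costs at most $\zeta N\bar T$.

**Stability.** As in Cesa-Bianchi et al. (2016), we show by induction that one update multiplies each probability by at most $e^{2\eta\lambda}$. At most $N\lambda$ updates occur in $\lambda$ epochs. By the induction hypothesis, the distribution $p_e'$ just before the update of $e$ satisfies
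$$p'_e\le e^{\zeta/2}p_e\le(1+\zeta)p_e\le2p_e .$$
Hence $\langle\nu_e^{p_e'},\hat\ell_e\rangle\le2\lambda$. By Jensen's inequality the normalizer is at least $e^{-2\eta\lambda}$, which completes the induction.

**Feasibility.** Fix an epoch $h$ of an episode that is not skipped. Let $\bar p$ be the distribution at the start of epoch $\max\{1,h-\lambda\}$. Whether an arm is in an excursion at $h$, and when that excursion began, depends only on later coins. These are independent of $\bar p$.

By stability, the arm's expert was drawn from a distribution that is at most $(1+\zeta)\bar p$. Its activation probability is therefore at most $1+\zeta$ times its activation probability under an expert drawn from $\bar p$. Every expert is feasible, so the sum over arms is at most $(1+\zeta)B$. Skipping reduces this to $(1-\zeta^2)B$.

**Regret.** Condition on all coins and skips. The distribution $p'_e$ depends only on excursions closed before $e$. So, given $p_e$ and $p_e'$, the vector $c_e$ has mean $\nu_e^{p_e}$. Hence $\hat\ell_e$ is unbiased on every coordinate that some expert can visit.

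The standard inequality for exponential weights with nonnegative losses gives, for each $\pi\in\Pi$,
$$\sum_e\langle\nu_e^{p'_e}-\nu_e^\pi,\hat\ell_e\rangle\le\frac{\ln|\Pi|}\eta+\eta\sum_e\mathbb E_{\pi'\sim p'_e}\langle\nu_e^{\pi'},\hat\ell_e\rangle^2 .$$
By Cauchy–Schwarz, each summand on the right is at most $2\lambda\sum_ic_{e,i}^2/\nu_{e,i}^{p_e}$, whose mean is at most $2\lambda^2d$. There are at most $N\bar T$ excursions.

The total variation distance between $p_e$ and $p_e'$ is at most $\zeta$, so replacing $p'_e$ by $p_e$ in the true losses costs at most $\zeta N\bar T$. The regret is thus at most
$$\frac{d\ln(\bar T+1)}\eta+2\eta\lambda^2dN\bar T+2\zeta N\bar T+N+1=O\big(dN\lambda^2\sqrt{\bar T}\ln(2\bar T)\big).$$
This proves (a).

For (b), treat the whole system as one unconstrained arm whose actions are the feasible joint actions, and divide the rewards by $N$. This arm has at most $(2S)^N$ pairs and is $(\tau,\gamma^N)$-regenerative. The regret argument did not use that there are only two actions, so the last display applies. ∎

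### B.7 Proofs of the Corollaries

**Proof of Corollary 5.4.** The upper bound is Theorem 5.1. For $T\ge H$, the lower bound is Theorem 5.2(a).

For $T<H$, use one arm whose morning action $a$ produces an evening request with unknown probability $x_a\in[\frac14,\frac34]$. Serving the request pays $1$, and the arm always returns to its single morning state. The other arms have one state and no reward. This system lies in $\mathcal C_N$. It is a two-armed Bernoulli bandit with $HT/2$ rounds, whose minimax regret is $\Omega(\sqrt{HT})$ (Auer et al., 2002). ∎

**Proof of Corollary 5.5.** Both upper bounds follow from Theorem 5.3. For the lower bound and large $N$, let $H$ be the largest even integer with $24H^3\le2^N$, and let $T=H^4$. Theorem 5.2(a) gives regret $\Omega(H^3/\sqrt N)$, while $\sqrt{HT}=H^{5/2}$. Hence $C(N)=\Omega(2^{N/6}/N^{7/2})$. ∎
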